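\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{example}{Example}

\newcommand{\CR}{\textnormal{C-RASP}}
\newcommand{\CRp}{\ensuremath{\textnormal{C-RASP}_{+}}}
\newcommand{\nm}{\operatorname{norm}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\lab}{\operatorname{lab}}
\newcommand{\risk}{\mathcal{L}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\tp}{\mathsf{t}}

\title{From Volume to Learnability:\\ A Trichotomy for Transformers via C-RASP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
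Knowing that a Transformer can represent a task does not tell us whether training will find the representation. Recent work connects the two through the volume of correct solutions in parameter space. We prove that, on regular languages, this volume obeys a trichotomy governed by C-RASP. A deep softmax Transformer with real Gaussian weights is correct on all strings of length at most $T$ with probability $\Theta(1)$ if the language is in the positive fragment of C-RASP, $T^{-\Theta(1)}$ if it is elsewhere in C-RASP, and at most $\exp(-T^{\Omega(1)})$ otherwise. The upper bounds hold even for models that only beat chance on a suitable distribution. As a consequence, training all weights by Langevin dynamics has sample complexity $\Theta(1)$, $\Theta(\log T)$ and $T^{\Omega(1)}$ in the three cases, and takes polynomial time in the first two. The same three classes determine how far a random interpolating Transformer generalizes in length.
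\end{abstract}

\section{Introduction}

Which tasks do Transformers learn? The leading hypothesis is that they learn, and extrapolate on, the tasks that have a program in the counting language C-RASP~\citep{zhou,yangchiang,huang}. It is well supported by experiments on regular languages~\citep{algebraic}. Its main theoretical support is a theorem of \citet{huang} about an idealized learner that minimizes a specially designed regularizer, with no bound on data or time.

A second approach explains learning by the volume of good solutions~\citep{chiangloss,buzaglo}. \citet{narrow} showed that a C-RASP program gives a narrow teacher, hence a lower bound on this volume for quantized students, hence a sample complexity bound. \citet{henry} added length generalization for fixed-precision models. These volume bounds give sufficient conditions only. They also depend on quantization, which gives positive probability to the exact equalities between weights that counting requires. For real weights, \citet{hahnrofin} showed that sensitive functions have brittle solutions, and \citet{kover} that functions such as parity asymptotically occupy measure zero. \citet{zhuchiang} computed the decay of the volume with the input length for four tasks in one-layer models, and left depth, residual connections and normalization open.

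This paper treats every regular language and every fixed depth. It contributes: (i) a trichotomy for the volume of solutions, whose two boundaries are C-RASP and its positive fragment; (ii) a proof that noisy gradient training, in the form of Langevin dynamics, learns a regular language from $\Oh(\log T)$ samples \emph{if and only if} the language is in C-RASP; (iii) a corresponding trichotomy for length generalization. The main technical result is an average-case lower bound for softmax Transformers that assumes neither finite precision nor a margin.

\paragraph{Background: C-RASP and Its Positive Fragment}
A C-RASP program computes Boolean variables at each position of a string. It may apply Boolean connectives, count the earlier positions where a variable holds, and compare integer combinations of counts. In the positive fragment \CRp{}~\citep{bounds,licotterell}, a program may only ask whether a variable held at some earlier position. Appendix~\ref{app:crasp} gives the definitions.

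\section{Theoretical Contribution}

\paragraph{Problem Setup}
The target is a language $\Lambda\subseteq\Sigma^+$, with labels $\lab(x)=1$ on $\Lambda$ and $-1$ elsewhere. The student is a causal softmax Transformer with ReLU MLPs, residual connections, normalization after each sublayer, and no positional encoding (Appendix~\ref{app:tf}). It accepts $x$ if its output $f_\theta(x)$ is positive. Its risk $\risk_{\mathcal D}(\theta)$ is the probability of an error on $x\sim\mathcal D$. The prior $\gamma$ makes all parameters independent standard Gaussians. The language and the architecture are fixed while the length bound $T$ grows, and constants may depend on both.

We use strict causal masking, as in~\citep{licotterell,henry}, and scale attention scores by the logarithm of the length, as in~\citep{cholak,zhuchiang}. These two conventions are needed only for the length-independent guarantees for \CRp. All other bounds also hold for unscaled softmax and for the usual causal mask.

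\begin{definition}[Solution volume]
$\tilde p(T)$ is the probability that $\theta\sim\gamma$ labels every nonempty string of length at most $T$ correctly.
\end{definition}

\paragraph{Learning Algorithms}
Both learners receive a set $\mathcal S$ of $N$ labeled i.i.d.\ samples. \emph{Guess and Check} (G\&C) draws from $\gamma$ until the draw fits $\mathcal S$. \emph{Langevin training} is continuous-time noisy gradient descent on all parameters, with weight decay:
\[
d\theta_t=-\big(\nabla R_{\mathcal S}(\theta_t)+\theta_t\big)\,dt+\sqrt2\,dB_t,\qquad \theta_0\sim\gamma,\qquad
R_{\mathcal S}(\theta)=\sum_{x\in\mathcal S}\operatorname{ramp}\big(\lab(x)f_\theta(x)\big).
\]
Here $\operatorname{ramp}(t)=\min\{1,\max\{0,1-t\}\}$. Since $R_{\mathcal S}$ is not smooth, we define this diffusion by its Dirichlet form (Appendix~\ref{app:previous}). Fix $\varepsilon\in(0,\frac12)$ and $\delta\in(0,1)$. A learner \emph{succeeds} if, for every distribution on strings of length at most $T$, it reaches risk at most $\varepsilon$ with probability at least $1-\delta$.

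\medskip
We distinguish three cases for a regular language $\Lambda$:
\[
\text{(i) }\Lambda\in\CRp,\qquad\text{(ii) }\Lambda\in\CR\setminus\CRp,\qquad\text{(iii) }\Lambda\notin\CR.
\]
In cases (i) and (ii) we assume that the student is large enough: its depth, width and MLP width are at least an absolute constant times the number of variables of a program for $\Lambda$, taken to be positive in case (i). In case (iii) the architecture is arbitrary.

\begin{theorem}[Volume]\label{thm:volume}
There are $\kappa,c>0$ such that, for all large $T$,
\[
\text{(i) }\ \tilde p(T)\ge c,\qquad
\text{(ii) }\ T^{-\kappa}\le\tilde p(T)\le T^{-c},\qquad
\text{(iii) }\ \tilde p(T)\le\exp(-T^{c}).
\]
In cases (ii) and (iii) there is a distribution $\mathcal D_T$ on strings of length at most $T$ for which the same upper bound holds for $\gamma\{\theta:\risk_{\mathcal D_T}(\theta)<\frac12-T^{-c}\}$.
\end{theorem}

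Case (iii) is not specific to the prior. Take \emph{any} parameter vector with entries at most $T^c$ in absolute value, however it was found, and add Gaussian noise of standard deviation $\exp(-T^c)$. With overwhelming probability the resulting model has risk at least $\frac12-T^{-c}$ (Theorem~\ref{thm:hard}).

\begin{theorem}[Sample complexity]\label{thm:learning}
The least number of samples with which Langevin training succeeds is
\[
\text{(i) }\ \Theta(1),\qquad\text{(ii) }\ \Theta(\log T),\qquad\text{(iii) }\ \text{at least }T^{\Omega(1)}.
\]
The upper bounds are attained in training time $\Oh(1)$ and $T^{\Oh(1)}$ respectively, and the lower bounds hold for every training time. G\&C satisfies the same upper bounds on samples. The number of guesses it needs in order to succeed is $\Theta(1)$, $T^{\Theta(1)}$ and at least $\exp(T^{\Omega(1)})$ in the three cases.
\end{theorem}

For length generalization, draw $\theta$ from $\gamma$ conditioned on being correct up to length $T$. It is then correct up to length $rT$ with probability $G(T,r)=\tilde p(rT)/\tilde p(T)$. We set $G(T,r)=0$ if $\tilde p(T)=0$. Let $\bar G_k(r)$ be the geometric mean of $G(T,r)$ over the training lengths $T=1,r,\dots,r^{k-1}$.

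\begin{theorem}[Length generalization]\label{thm:length}\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item The model extrapolates to all lengths: $G(T,\infty)\to1$ as $T\to\infty$.
\item The model extrapolates by constant factors only. We have $G(T,\infty)=0$ for all $T$, and $r^{-\kappa}\le\bar G_k(r)\le r^{-c}+o(1)$ as $k\to\infty$, for each $r>1$. For each $\eta\in(0,1)$ there is an $r>1$ such that, for large $k$, $G(T,r)\ge1-\eta$ at all but an $\eta$ fraction of the $k$ training lengths.
\item $\bar G_k(r)\to0$ as $k\to\infty$, for each $r>1$.
\end{enumerate}
\end{theorem}

\begin{center}
\begin{tabular}{lllll}
\toprule
Class & Examples & Volume & Langevin samples & $\bar G_k(r)$, $k$ large\\
\midrule
\CRp & $a\Sigma^*$, $\Sigma^*a\Sigma^*b\Sigma^*$ & $\Theta(1)$ & $\Theta(1)$ & $\to1$\\
$\CR\setminus\CRp$ & $(ab)^+$, bounded Dyck & $T^{-\Theta(1)}$ & $\Theta(\log T)$ & $r^{-\Theta(1)}$\\
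Not C-RASP & parity, flip-flop & $\exp(-T^{\Omega(1)})$ & $T^{\Omega(1)}$ & $\to0$\\
\bottomrule
\end{tabular}
\end{center}

The positive results do not use regularity, and the negative results use it only to find hard strings.

\begin{example}[Dyck-1]
Dyck-1 has a C-RASP program~\citep{yangchiang}. Write $a$ and $b$ for its two brackets. The strings $(ab)^kb$ and $(ab)^kab$ always have different labels, so Lemmas~\ref{lem:teacher} and~\ref{lem:poly} give all the conclusions of case (ii). With quantized weights, the sample bound of~\citep{narrow} does not depend on $T$. With real weights, Langevin training needs $\Theta(\log T)$ samples, and a random interpolator almost surely errs at some length.
\end{example}

\paragraph{Proof Idea for Case (iii)}
Outside C-RASP, the automaton of $\Lambda$ has two mutually reachable states that no hierarchy of counters separates. We append random loops at the first state, in stages of decreasing length. Layer by layer, we show that the hidden states on all short continuations are then exponentially close to polynomials in subword counts. These polynomials have few distinct translates, and appending a loop acts injectively on the translates. An entropy argument therefore shows that they retain almost no information about the last loops appended. An algebraic argument extends this from the loops to the path joining the two states, so the Transformer does not notice whether that path was taken.

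\section{Conclusion and Future Work}

On regular languages, C-RASP is exactly the boundary between polynomially and superpolynomially small solution volume, and its positive fragment is exactly where the volume does not decay. This derives a two-sided form of the C-RASP hypothesis from a Gaussian prior on the weights.

The results have limits. The exponents depend on the architecture, and $c$ can be very small. The hard distributions are constructed from the language. The sample lower bounds concern Langevin training with a bounded loss at unit temperature; they are not information-theoretic. The time bound is for the continuous diffusion and relies on its noise, so it says nothing about noiseless gradient descent. The teacher in case (ii) uses normalization without a stabilizing constant, as in~\citep{yangchiang}. Positional encodings, widths that grow with $T$, and a classification of nonregular languages remain open.

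\appendix
\section{Preliminaries}

\subsection{Notation}
Vectors and matrices are bold, $\|\cdot\|$ is the Euclidean norm, and logarithms are natural. We write $\mathrm{TV}$ for total variation distance, and $\tilde\Oh$ hides powers of $\log T$. In a directed multigraph, a \emph{circulation} is a real function on the edges whose inflow equals its outflow at every vertex. The \emph{count vector} of a walk records how often it uses each edge. When edges are labeled by letters, a walk written inside a string stands for its sequence of labels.

\subsection{C-RASP Programs}\label{app:crasp}

\begin{definition}
A \emph{C-RASP program} is a finite list of Boolean variables, evaluated at each position $i\ge1$. It starts with the variables $Q_a(i)=[x_i=a]$ for $a\in\Sigma$. Each further variable has one of the forms
\[
\neg P,\qquad P\wedge P',\qquad \Big[\alpha_0+\sum_k\alpha_k\,\#P_k\ge0\Big],
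\]
where $P,P',P_k$ are earlier variables, the $\alpha_k$ are integers, and $\#P(i)=|\{1\le j<i:P(j)\}|$. A string is accepted if the last variable holds at its last position. A program is \emph{positive} if all its comparisons have the form $\#P\ge1$. We write C-RASP and \CRp{} for the two classes of languages.
\end{definition}

The conditional, minimum and maximum operations of~\citep{yangchiang} reduce to this form by case distinctions. Counting over $j\le i$ gives the same class C-RASP, by a case distinction on the values at $i$. Our \CRp{} is temporal logic with the strict past operator, which~\citep{bounds} shows to be equivalent to their positive fragment.

\subsection{Transformer Architecture}\label{app:tf}

\begin{definition}
Let $\nm(\mathbf a)=\mathbf a/\|\mathbf a\|$ and $\nm(\mathbf 0)=\mathbf 0$. Position $0$ holds a start symbol. The initial states are $\h_i=\nm(\mathbf e_{x_i})\in\mathbb R^d$, with learned embeddings $\mathbf e$. Each of the $L$ layers maps $(\h_i)$ to $(\h_i')$ by
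\begin{align*}
\mathbf a_i&=\h_i+\mathbf b_0+\sum_{\text{heads}}\ \sum_{j\in J_i}A_{ij}\W_O\W_V\h_j,
& A_{ij}&\propto\exp\big(\lambda_i\langle\W_Q\h_i,\W_K\h_j\rangle\big),\\
\mathbf g_i&=\nm(\mathbf a_i),
& \h_i'&=\nm\big(\mathbf g_i+\W_2\relu(\W_1\mathbf g_i+\mathbf b_1)+\mathbf b_2\big),
\end{align*}
where $\sum_{j\in J_i}A_{ij}=1$. Each layer and head has its own parameters, and heads have dimension at least $2$. We write $\h^\ell(x)$ for the state at the last position of $x$ after $\ell$ layers. The output is $f_\theta(x)=\langle\mathbf w_{\rm out},\h^L(x)\rangle+b_{\rm out}$.
\end{definition}

Our conventions are $\lambda_i=\log(i+2)$, $J_0=\{0\}$ and $J_i=\{0,\dots,i-1\}$ for $i\ge1$. Apart from the last claim of Lemma~\ref{lem:teacher} and its consequences, the proofs also cover $\lambda_i=1$ and $J_i=\{0,\dots,i\}$. By causality, the state at position $j$ of $x$ is $\h^\ell(x_1\cdots x_j)$. We use the elementary bounds
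\begin{equation}\label{eq:lip}
\|\nm(\mathbf a)-\nm(\mathbf a')\|\le\frac{2\|\mathbf a-\mathbf a'\|}{\|\mathbf a\|},\qquad
\|\operatorname{softmax}(\mathbf z)-\operatorname{softmax}(\mathbf z')\|_1\le2\|\mathbf z-\mathbf z'\|_\infty.
\end{equation}

Call a string $x$ \emph{$\eta$-degenerate} for $\theta$ if $|f_\theta(x)|\le\eta$, or if one of the $2L$ normalizations inside the layers receives a vector of norm at most $\eta$ at the last position of $x$.

\begin{fact}\label{fact:degenerate}
If $\theta\sim\mathcal N(\bar\theta,\sigma^2\mathbf I)$, a fixed string is $\eta$-degenerate with probability at most $(2L+1)\eta/\sigma$.
\end{fact}
\begin{proof}
Each of the $2L+1$ quantities is a bias plus a term that does not depend on that bias. Condition on the other parameters. One coordinate of the bias must then fall in an interval of length $2\eta$, and its density is less than $1/(2\sigma)$.
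\end{proof}

\section{Theoretical Results}

\subsection{Previous Results}\label{app:previous}

Let $R$ be measurable with $0\le R\le N$, and let $\pi=e^{-R}\gamma/Z$ be the Gibbs measure. Its density with respect to $\gamma$ is bounded above and below, so $\int\|\nabla g\|^2d\pi$ is a Dirichlet form on the Gaussian Sobolev space. Langevin dynamics is the associated reversible diffusion. Its Markov semigroup $(\mathsf P_t)$ preserves $\pi$ and evolves densities with respect to $\pi$. The Gaussian Poincar\'e inequality and the Holley--Stroock perturbation principle give the following.

\begin{lemma}[\citep{holley,bgl}]\label{lem:hs}
If $g\in L^2(\pi)$ has mean zero, then $\|\mathsf P_tg\|_{L^2(\pi)}\le\exp(-te^{-N})\|g\|_{L^2(\pi)}$.
\end{lemma}

We also need the structure of regular languages outside the two classes. Part (a) of the next lemma is the known link between \CRp{} and partially ordered automata~\citep{licotterell}. Part (b) recasts the refinement by bounded counters of \citet{algebraic}. We prove both in the form we use.

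\begin{definition}\label{def:obstruction}
An \emph{obstruction} for $\Lambda$ consists of the following data.
\begin{itemize}[nosep]
\item A finite strongly connected directed multigraph with base vertex $o$, whose edges $E$ are labeled by letters.
\item A finite nonempty set $Y$ of nonempty closed walks at $o$, whose count vectors span all circulations.
\item A closed walk $v$ at $o$ and strings $u\in\Sigma^*$, $z_0\in\Sigma^+$, with $\lab(uwz_0)\ne\lab(uwvz_0)$ for all $w\in Y^*$.
\end{itemize}
\end{definition}

For the parity of the number of $a$'s, take one vertex with loops $a$ and $b$, $Y=\{aa,b\}$ and $v=a$.

\begin{lemma}\label{lem:structure}
Let $\Lambda$ be regular.
\begin{enumerate}[label=(\alph*),nosep]
\item If $\Lambda\notin\CRp$, there are $u\in\Sigma^*$, $y,z_0\in\Sigma^+$ and a prefix $y'$ of $y$ with $\lab(uy^kz_0)\ne\lab(uy^ky'z_0)$ for all $k$.
\item If $\Lambda\notin\CR$, then $\Lambda$ has an obstruction.
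\end{enumerate}
\end{lemma}

\begin{proof}
Identify two strings if every \emph{nonempty} suffix gives them the same label. The classes are the states of a finite automaton. Let $q_i$ be the state before $x_i$ is read. The label of $x$ is a function of $(q_{|x|},x_{|x|})$.

Let $C$ be a strongly connected component. Its edges are the pairs $(r,a)$ with $r,ra\in C$. Let $\sim_0$ relate all states of $C$. Given $\sim_k$, let $V_k$ be the space of functions $\varphi:C\to\mathbb R$ for which, on edges, $\varphi(ra)-\varphi(r)$ depends only on $a$ and the $\sim_k$-class of $r$. Put $r\sim_{k+1}r'$ if all $\varphi\in V_k$ agree on $r$ and $r'$. By induction the spaces grow and the relations become finer, so they stabilize at some $V$ and $\sim$. Each $V_k$ has a basis of integer-valued functions.

\emph{If $\sim$ is equality in every component, then $\Lambda\in\CR$.} We define the variables $[q_i=r]$ one component at a time, in topological order. For $r_0\in C$, let $\mathrm{In}(i)$ say that some $j<i$ has $q_j$ in an earlier component and $q_jx_j=r_0$. If $r_0$ is the initial state, let $\mathrm{In}$ be true everywhere.

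We compute guesses $g_k(i)\in C/{\sim_k}$ that equal the class of $q_i$ whenever $\mathrm{In}(i)$ holds and $q_i\in C$. The guess $g_0$ is constant. For $\varphi$ in an integer basis of $V_k$, let $\omega_\varphi$ be its increment as a function of a class and a letter, extended by zero. The quantity
\[
\varphi(r_0)+\sum_{j<i:\ \mathrm{In}(j)}\omega_\varphi(g_k(j),x_j)
\]
is an integer combination of counts. It equals $\varphi(q_i)$ whenever $\mathrm{In}(i)$ holds and $q_i\in C$. Finitely many comparisons therefore determine $g_{k+1}(i)$, with a default value if no class matches. The final guess $g(i)$ is a single state, and it is correct up to the position where the run leaves $C$. So the run entered $C$ at $r_0$ and is still in $C$ exactly when $\mathrm{In}(i)$ holds and no $j<i$ has $\mathrm{In}(j)$ and $g(j)x_j\notin C$. In that case $q_i=g(i)$. A disjunction over $r_0$ defines $[q_i=r]$ for $r\in C$.

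\emph{(a)} If every component is a single state, no guesses are needed and this program is positive. Hence some component has states $p\ne q$. Let $u$ lead to $p$, let $y$ be a closed walk at $p$ with a prefix $y'$ ending in $q$, and let $z_0$ distinguish $p$ from $q$.

\emph{(b)} Some component $C$ has states $p\ne q$ with $p\sim q$. If $r\sim r'$ and $(r,a),(r',a)$ are edges, then every $\varphi\in V$ agrees on $ra$ and $r'a$, so $ra\sim r'a$. We thus obtain a strongly connected quotient graph, with the classes as vertices and an edge $([r],a)$ from $[r]$ to $[ra]$ for each edge $(r,a)$. Put $o=[p]$.

Suppose that $\omega\in\mathbb R^E$ sums to zero along the image of every closed walk of $C$ at $p$. Let $\varphi(r)$ be the sum of $\omega$ along the image of any walk in $C$ from $p$ to $r$. This is well defined by strong connectivity, and $\varphi(ra)-\varphi(r)=\omega([r],a)$. So $\varphi\in V$, and $\varphi$ is constant on classes. Thus $\omega$ is a potential difference on the quotient, and it is orthogonal to all circulations. It follows that the images of finitely many nonempty closed walks at $p$ span the circulations. Take these as $Y$. Let $v$ be the image of a walk from $p$ to $q$, and choose $u,z_0$ as in (a).
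\end{proof}

\subsection{Novel Results}

\subsubsection{The Volume of Narrow Teachers}

Let $p_1(T)\le\tilde p(T)$ be the probability under $\gamma$ that $\lab(x)f_\theta(x)\ge1$ for all $x$ of length at most $T$. The teacher below adapts the clipping and normalization construction of~\citep{yangchiang}. What we need in addition is its tolerance to perturbations.

\begin{lemma}\label{lem:teacher}
Let $\Lambda$ be any language with a C-RASP program of $m$ variables. Let the depth, width and MLP width of the student be at least a sufficiently large absolute constant times $m$. Then $p_1(T)\ge T^{-\kappa}$ for some $\kappa$ and all $T\ge2$. If the program is positive, then $\inf_Tp_1(T)>0$.
\end{lemma}

\begin{proof}
\textbf{The teacher.} Add a variable that is always true and a variable that is false only at position $0$, both supplied by the embedding. At position $0$ the $Q_a$ are false and all counts are zero, so every variable has a fixed value there. In a positive program, add conjunctions so that each counted variable is false at position $0$. There are now $M=\Oh(m)$ variables. Let $\mathbf s_i\in\{\pm1\}^M$ list their values at $i$, with $-1$ for those not yet computed. We maintain
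\[
\h_i=M^{-1/2}(\mathbf s_i,0,0),
\]
padded with zeros. Because of the constant variable, every affine function of $\mathbf s_i$ is linear in $\h_i$.

Each layer computes one variable. Its attention sublayer writes numbers $\tau\in(0,1]$ and $\xi=\Oh(1)$ into the two spare coordinates. We arrange that some linear function $\chi$ of $\mathbf a_i$ has the sign of the new variable and satisfies $|\chi|\ge\tau$.
\begin{itemize}
\item \emph{Negation and conjunction.} Use $\mathbf b_0$ to set $\tau=\frac12$, and let $\xi=0$. Take $\chi=-s_P$ or $\chi=s_P+s_{P'}-1$.
\item \emph{A comparison $[\Gamma\ge0]$ in a general program.} Use uniform attention. The indicator of position $0$ has average $\tau=1/|J_i|$. The indicator of $P_k$, corrected at position $0$, has average $\tau\,\#P_k$. So one head can write $\tau$ and $\xi=(2\Gamma+1)\tau$. Take $\chi=\xi$.
\item \emph{A test $\#P\ge1$ in a positive program.} Set $\tau=\frac12$. Give position $j$ the score $3s_P(j)$ and the value $s_P(j)$, and let $\chi=\xi$ be the output of the head. If $P$ fails throughout $J_i$, then $\xi=-1$. Otherwise the positions where it fails have total weight at most $|J_i|(i+2)^{-6}\le\frac14$, so $\xi\in[\frac12,1]$.
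\end{itemize}
After normalization, $\mathbf g_i=\rho\,(M^{-1/2}\mathbf s_i,\tau,\xi)$ with $\rho=\Omega(1)$. The function $\relu(t+\tau)-\relu(t-\tau)-\relu(\tau)$ is positively homogeneous in $(t,\tau)$, and equals $\tau\operatorname{sign}(t)$ when $|t|\ge\tau$. Also $t=\relu(t)-\relu(-t)$. Hence an MLP with $\Oh(M)$ units and no biases can cancel $\mathbf g_i$ and write $\rho\tau(\mathbf s_i',0,0)$, where $\mathbf s_i'$ includes the new variable. The second normalization restores the invariant.

The readout returns twice the value of the last variable. All other parameters are zero, so surplus layers act as the identity. Call this parameter vector $\theta^*$. Let $\|\theta-\theta^*\|_\infty\le\Delta_0\le1$, and suppose that the states entering a layer are within $\Delta\ge\Delta_0$ of the teacher's at every position.

\textbf{General programs.} In the teacher, the two normalizations receive vectors of norm at least $1$ and $\Omega(1/T)$. By~\eqref{eq:lip}, the states leaving the layer are within $\Oh(\Delta T\log T)$ of the teacher's. So some $\Delta_0=T^{-\Oh(1)}$ ensures $|f_\theta-f_{\theta^*}|\le1$ up to length $T$. The cube of this radius around $\theta^*$ has Gaussian measure $T^{-\Oh(1)}$.

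\textbf{Positive programs.} Let $\Delta$ be a small constant. Unused heads contribute $\Oh(\Delta)$, whatever their attention weights. In a test, the scores are within $\Oh(\Delta)$ of $\pm3$. So if $P$ holds somewhere in $J_i$, the positions where it fails still have total weight at most $|J_i|(i+2)^{-5}\le\frac14$. Hence $\mathbf a_i$ is within $\Oh(\Delta)$ of a vector $(M^{-1/2}\mathbf s_i,\frac12,\xi)$ with $\xi$ in the range specified above. On all such vectors, the rest of the teacher's layer returns the correct state, and its normalizations receive vectors of norm $\Omega(1)$. The states leaving the layer are therefore within $\Oh(\Delta)$ of the teacher's, uniformly in $i$. A constant $\Delta_0>0$ thus works for every $T$.
\end{proof}

\subsubsection{Polynomial Decay Outside the Positive Fragment}

\begin{lemma}\label{lem:poly}
Let $\Lambda$ be any language with strings $u,y,y',z_0$ as in Lemma~\ref{lem:structure}(a). There is a $c>0$ such that, for large $T$, some two strings of length at most $T$ with different labels receive the same prediction with $\gamma$-probability at least $1-T^{-c}$.
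\end{lemma}

\begin{proof}
Let $X_t$ be the prefix of length $t$ of $uyyy\cdots$. Choose $t_1\in[T/2,T-|z_0|]$ with $X_{t_1}=uy^ky'$. Put
\[
\alpha=\frac1{L+2},\qquad\beta=\frac{\alpha}{2L+2},\qquad n_\ell=T^{1-(\ell+1)\alpha},\qquad I_\ell=[t_1-n_\ell,t_1].
\]
Below, $z$ ranges over the strings with $1\le|z|\le|z_0|$. By Fact~\ref{fact:degenerate} and Gaussian tails, with probability $1-\Oh(T^{-\beta})$ we have $\|\theta\|_\infty\le\log T$ and no $X_{t_1}z$ is $T^{-\beta}$-degenerate. On this event we show by induction that
\begin{equation}\label{eq:slow}
\|\h^\ell(X_tz)-\h^\ell(X_{t_1}z)\|\le\Delta_\ell=\tilde\Oh(T^{-\alpha+2\ell\beta})\qquad\text{for all }t\in I_\ell\text{ and all }z.
\end{equation}
For $\ell=0$ the difference is zero. Assume~\eqref{eq:slow}, let $t\in I_{\ell+1}$, and consider a head of layer $\ell+1$ at the last position of $X_{t_1}z$.

Apply~\eqref{eq:slow} with one-letter strings $z$. It shows that positions $j\le t_1$ with $j-1\in I_\ell$ and the same letter have states within $2\Delta_\ell$ of each other, so their logits differ by $o(1)$. By periodicity, each letter of $y$ occurs at $\Omega(n_\ell)$ such positions. Hence each of the positions $t+1,\dots,t_1$ has attention weight $\Oh(1/n_\ell)$, and together they have weight $\Oh(T^{-\alpha})$.

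The remaining positions correspond to those of $X_tz$. Corresponding states, including the query, differ by at most $\Delta_\ell$, and the two scale factors $\lambda_i$ differ by $\Oh(T^{-\alpha})$. So the outputs of the head on the two strings differ by $\tilde\Oh(\Delta_\ell+T^{-\alpha})$. By~\eqref{eq:lip}, the MLP and the two normalizations multiply this by $\tilde\Oh(T^{2\beta})$. This proves~\eqref{eq:slow}.

Finally, $t_1-|y'|\in I_L$. The outputs on $uy^kz_0$ and $uy^ky'z_0$ therefore differ by $\tilde\Oh(T^{-2\beta})$. The second exceeds $T^{-\beta}$ in absolute value, so they have the same sign.
\end{proof}

\subsubsection{Random Loops Flatten Polynomials}

Fix an obstruction and a spanning tree of its graph directed away from $o$. Let $\tp_b$ be the tree path from $o$ to the vertex $b$, so that $\tp_o$ is empty. A \emph{$b$-walk} is a walk from $o$ to $b$. Let $y_{\max}$ be the largest length of a walk in $Y$.

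For words $x,\sigma\in E^*$, let $\binom x\sigma$ be the number of occurrences of $\sigma$ in $x$ as a scattered subword. A \emph{polynomial of degree at most $s$} is a linear combination of the functions $x\mapsto\binom x\sigma$ with $|\sigma|\le s$. Its \emph{translates} and \emph{prefix sums} are the functions
\[
P_w(x)=P(wx),\qquad(\mathsf S_eP)(x)=\sum_{j:\ x_j=e}P(x_1\cdots x_{j-1})\qquad(w\in E^*,\ e\in E).
\]
Translation does not increase the degree. A prefix sum increases it by at most one, since $\mathsf S_e\binom{\cdot}{\sigma}=\binom{\cdot}{\sigma e}$. The degree of a product is at most the sum of the degrees, as one sees by grouping pairs of occurrences according to their union.

\begin{definition}
Let $\mathbb D_s=2^{-s}\mathbb Z\cap[-2^s,2^s]$. A polynomial $P$ is \emph{$(s,n)$-simple} if it has degree at most $s$, takes values in $\mathbb D_s$ on words of length at most $n$, and has at most $2^s$ distinct translates $P_w$ with $|w|\le n$.
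\end{definition}

\begin{lemma}\label{lem:closure}
Let $s\ge2$ and $n\le2^s$, and let $P,P^1,\dots,P^s$ be $(s,n)$-simple. Let $\Psi$ be an ordinary polynomial in $s$ variables, of degree at most $s$ and with coefficients in $\mathbb D_s$. Then $\Psi(P^1,\dots,P^s)$ and $\mathsf S_eP$ are $(s^{\Oh(1)},n)$-simple. If $|w|+n'\le n$, then $P_w$ is $(s,n')$-simple.
\end{lemma}
\begin{proof}
The bounds on degrees and values are direct, since $\Psi$ has at most $4^s$ monomials and a prefix sum has at most $2^s$ terms. A translate of $\Psi(P^1,\dots,P^s)$ is determined by those of the $P^k$, which leaves at most $2^{s^2}$ possibilities. We have $(\mathsf S_eP)_w=(\mathsf S_eP)(w)+\mathsf S_e(P_w)$, and the constant term takes at most $2n4^s+1$ values. The last claim follows from the definition.
\end{proof}

\begin{lemma}\label{lem:roots}
Let $\mathbf p$ be a vector of real univariate polynomials of degree at most $s$, and let $0<\epsilon\le1$. At most $10s^2/\epsilon$ integers $k$ satisfy $\|\mathbf p(k+1)-\mathbf p(k)\|>\epsilon\|\mathbf p(k)\|$.
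\end{lemma}
\begin{proof}
First take one nonzero polynomial $p$. If $k$ is at distance at least $2s/\epsilon$ from every complex root, then $|p(k+1)/p(k)-1|\le e^{\epsilon/2}-1\le\epsilon$. This leaves at most $s(4s/\epsilon+1)\le5s^2/\epsilon$ exceptional integers.

For a vector, take the inner product with a standard Gaussian vector $\mathbf g$. Put $X=\langle\mathbf g,\mathbf p(k+1)-\mathbf p(k)\rangle$ and $X'=\epsilon\langle\mathbf g,\mathbf p(k)\rangle$. If $k$ is exceptional for $\mathbf p$, the centered Gaussians $X-X'$ and $X+X'$ have positive covariance, so $|X|>|X'|$ with probability at least $\frac12$. Thus $k$ is exceptional for $\langle\mathbf g,\mathbf p\rangle$ with probability at least $\frac12$. Summing over $k$ gives the bound.
\end{proof}

The next lemma is the key step. Its random prefix uses only the loops in $Y$, but its conclusion covers all short walks, including $v$. The use of entropy increments in Step 1 comes from the study of random walks on groups~\citep{kv} and of quantum automata~\citep{nayak}. Step 3 is a quantitative form of the classical fact that generators of the abelianization of a group generate its nilpotent quotients (see~\citep{stallings}).

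\begin{lemma}[Flattening]\label{lem:flat}
Let $P$ be $(s,n)$-simple, let $b$ be a vertex, and let $m,n'\ge1$ be integers with $my_{\max}\le n$. Draw $t$ uniformly from $\{0,\dots,m-1\}$, and let $w$ be a concatenation of $t$ independent uniform elements of $Y$. With probability $1-\Oh(s^3n'm^{-1/4})$,
\[
|P(wx)-P(w\tp_b)|\le\tfrac14|P(w\tp_b)|\qquad\text{for all $b$-walks $x$ with }|x|\le n'.
\]
The implied constant depends only on the obstruction.
\end{lemma}

\begin{proof}
Let $\mathbb A$ be the real algebra in noncommuting variables $(X_e)_{e\in E}$, with all monomials of degree above $s$ set to zero. The Magnus expansion
\[
\mu(x)=(1+X_{x_1})\cdots(1+X_{x_{|x|}})=\sum_{|\sigma|\le s}\binom x\sigma X_\sigma
\]
is multiplicative. Its values are invertible and span $\mathbb A$. So $P=\hat P\circ\mu$ for a unique linear functional $\hat P$ on $\mathbb A$. Define the functionals
\[
\Phi_w(A)=\hat P\big(\mu(w)\,A\,\mu(\tp_b)\big).
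\]
The translate $P_w$ determines $\Phi_w$, so $\Phi_w$ takes at most $2^s$ values for $|w|\le n$. For a functional $\Phi$ and $y\in Y$, put $(\Phi\cdot y)(A)=\Phi(\mu(y)A)$. The map $\Phi\mapsto\Phi\cdot y$ is injective, and $\Phi_{wy}=\Phi_w\cdot y$.

\textbf{Step 1: the law of $\Phi_w$ is almost invariant.} Let $y_1,y_2,\dots$ be independent and uniform in $Y$. Let $\Phi^t=\Phi_{y_1\cdots y_t}$, and let $\nu_t$ be its law. By injectivity, the Shannon entropies satisfy $H(\Phi^{t+1}\mid y_{t+1})=H(\Phi^t)$. Therefore
\[
\sum_{t<m}\frac1{|Y|}\sum_{y\in Y}\mathrm{KL}(\nu_t\cdot y\,\|\,\nu_{t+1})
=\sum_{t<m}\big(H(\Phi^{t+1})-H(\Phi^{t+1}\mid y_{t+1})\big)=H(\Phi^m)\le s.
\]
The law of $\Phi_w$ is $\nu=\frac1m\sum_{t<m}\nu_t$. By the Pinsker and Jensen inequalities, for each $y\in Y$,
\[
\mathrm{TV}(\nu\cdot y,\nu)\le\sqrt{\frac{|Y|s}{2m}}+\frac1m.
\]
The triangle inequality gives $\mathrm{TV}(\nu\cdot y^k,\nu)=\Oh(k\sqrt{s/m})$.

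\textbf{Step 2: differences along $Y$ are small.} Put $\eta_y=\mu(y)-1$. For a sequence $\sigma\in Y^r$, let $\eta_\sigma$ be the ordered product of the corresponding elements $\eta_y$. It vanishes for $r>s$. Fix $\epsilon\in(0,1]$, to be chosen in Step 3. Call $\Phi$ \emph{$(r,y)$-bad} if
\[
\big\|(\Phi(\eta_y\eta_\sigma))_{\sigma\in Y^r}\big\|>\epsilon|Y|^{-1/2}\,\big\|(\Phi(\eta_\sigma))_{\sigma\in Y^r}\big\|.
\]
Since $\mu(y)^k=\sum_{j\le s}\binom kj\eta_y^j$, the vector $\mathbf p(k)=(\Phi(\mu(y)^k\eta_\sigma))_{\sigma\in Y^r}$ is polynomial in $k$, of degree at most $s$. The entries of $\mathbf p(k+1)-\mathbf p(k)$ are $\Phi(\mu(y)^k\eta_y\eta_\sigma)$. By Lemma~\ref{lem:roots}, for every $\Phi$, the functional $\Phi\cdot y^k$ is $(r,y)$-bad for only $\Oh(s^2/\epsilon)$ values of $k$. Average over $0\le k<k_0=\lceil m^{1/4}\rceil$ and use Step 1:
\[
\nu\{(r,y)\text{-bad}\}=\Oh\Big(\frac{s^2}{\epsilon k_0}+k_0\sqrt{s/m}\Big)=\Oh\Big(\frac{s^2}{\epsilon m^{1/4}}\Big).
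\]
So with probability $1-\Oh(s^3\epsilon^{-1}m^{-1/4})$, the functional $\Phi=\Phi_w$ is not bad for any $r<s$ and $y\in Y$. Then $\|(\Phi(\eta_\sigma))_{\sigma\in Y^r}\|$ shrinks by a factor of at least $1/\epsilon$ each time $r$ increases. In particular,
\begin{equation}\label{eq:flat}
|\Phi(\eta_\sigma)|\le\epsilon^r|\Phi(1)|\qquad\text{for all $r\ge0$ and }\sigma\in Y^r.
\end{equation}

\textbf{Step 3: from $Y$ to all walks.} For an edge $e$ from $b'$ to $b''$, put $\zeta_e=\mu(\tp_{b'})\mu(e)\mu(\tp_{b''})^{-1}-1$. This element has no constant term, and it is zero if $e$ is a tree edge. For a walk $x=e_1\cdots e_k$ from $o$ to any vertex $b'$, telescoping gives
\begin{equation}\label{eq:telescope}
\mu(x)=(1+\zeta_{e_1})\cdots(1+\zeta_{e_k})\,\mu(\tp_{b'}).
\end{equation}
In particular, $\eta_y$ is the sum of the $\zeta_e$ along $y$, plus products of two or more $\zeta$'s. A circulation can take arbitrary values on the non-tree edges, and the count vectors of $Y$ span the circulations. Hence for each edge $e$ there is an identity
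\begin{equation}\label{eq:solve}
\zeta_e=\sum_{y\in Y}\alpha_{e,y}\eta_y+R_e,
\end{equation}
where $R_e$ is a linear combination of products of two or more $\zeta$'s. Its finitely many coefficients depend only on the obstruction and the tree. Let $C_0\ge1$ bound the sum of the absolute values of all coefficients on the right of~\eqref{eq:solve}, for every $e$. Choose $\epsilon=1/(10C_0^2n')$ and $\rho=2C_0\epsilon$. We claim that~\eqref{eq:flat} implies
\[
|\Phi(\eta_\sigma\zeta_{e_1}\cdots\zeta_{e_k})|\le\epsilon^r\rho^k|\Phi(1)|\qquad\text{for all }\sigma\in Y^r\text{ and }e_1,\dots,e_k\in E.
\]
If $r+k>s$, the left side is zero. Use downward induction on $r+k$ and, for fixed $r+k$, upward induction on $k$. The case $k=0$ is~\eqref{eq:flat}. For $k\ge1$, substitute~\eqref{eq:solve} for $\zeta_{e_1}$. The terms with $\eta_y$ have the same $r+k$ and smaller $k$. The terms from $R_e$ have larger $r+k$. So the left side is at most
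\[
\epsilon^r\rho^{k-1}(C_0\epsilon+C_0\rho^2)|\Phi(1)|\le\epsilon^r\rho^k|\Phi(1)|,
\]
because $C_0\epsilon=\rho/2$ and $C_0\rho\le\frac15$. This proves the claim.

Now expand~\eqref{eq:telescope} for a $b$-walk $x$ with $|x|\le n'$. Since $\Phi(1)=P(w\tp_b)$ and $\rho n'\le\frac15$,
\[
|P(wx)-P(w\tp_b)|\le\big((1+\rho)^{n'}-1\big)|P(w\tp_b)|\le(e^{1/5}-1)|P(w\tp_b)|\le\tfrac14|P(w\tp_b)|.\qedhere
\]
\end{proof}

\subsubsection{Chance-Level Accuracy Outside C-RASP}

\begin{theorem}\label{thm:hard}
Let $\Lambda$ be any language with an obstruction, and fix any architecture. There is a $c>0$ such that, for all large $T$, some distribution $\mathcal D_T$ on strings of length at most $T$ has the following property. If $\|\bar\theta\|_\infty\le T^c$, $\exp(-T^c)\le\sigma\le1$ and $\theta\sim\mathcal N(\bar\theta,\sigma^2\mathbf I)$, then
\[
\mathbb P\big(\risk_{\mathcal D_T}(\theta)<\tfrac12-T^{-c}\big)\le\exp(-T^c).
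\]
\end{theorem}

\begin{proof}
Let $K=\lfloor T^\alpha\rfloor$, for a small constant $\alpha>0$ chosen last. The constants in all $\Oh(\cdot)$ expressions, including exponents, depend only on the architecture and the obstruction. The estimates hold once $T$ is large in terms of $\alpha$. In particular, $T\le2^K$.

\textbf{The distribution.} The argument below applies Lemma~\ref{lem:flat} a fixed number $j^*$ of times. It applies it to polynomials that are simple with parameter $s=K^{C_1}$. Neither $j^*$ nor the integer $C_1$ depends on the window lengths, as long as these are at most $T$. We can therefore define the window lengths backwards, by
\[
n_{j^*}=K,\qquad m_j=(Ks^3n_j)^4,\qquad n_{j-1}=n_j+m_jy_{\max}\qquad(j=j^*,\dots,1).
\]
Let $w_1,\dots,w_{j^*}$ be independent, with $w_j$ drawn as in Lemma~\ref{lem:flat} with $m=m_j$. Fix $y\in Y$ and put
\[
U_j=u\,y^{2n_0}w_1\cdots w_j.
\]
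The distribution $\mathcal D_T$ returns $U_{j^*}z_0$ or $U_{j^*}vz_0$, each with probability $\frac12$. These two strings have different labels. Their length is $\Oh(n_0)=K^{\Oh(1)}$, which is at most $T$ if $\alpha$ is small enough. The distribution does not depend on $\theta$.

Fix $\theta$ with $\|\theta\|_\infty\le K^{1/3}$. Below, $b$ ranges over the vertices and $z$ over the strings with $1\le|z|\le|z_0|$. Let $\Delta(\theta)$ be the probability that one of the boundedly many strings $U_j\tp_bz$ is $2^{-K}$-degenerate for $\theta$. We will show that
\begin{equation}\label{eq:same}
U_{j^*}z_0\text{ and }U_{j^*}vz_0\text{ receive the same prediction with probability at least }1-\Oh(1/K)-\Delta(\theta).
\end{equation}

\textbf{Tame functions.} We reveal $w_1,w_2,\dots$ in order. At stage $j$, write $U=U_j$ and $n=n_j$. Call a quantity \emph{negligible} if it is at most $2^{-K^2+\Oh(K)}$ in absolute value. Call a function $F$ on the $b$-walks of length at most $n$ \emph{tame} if $|F|\le2^{\Oh(K)}$ and $F$ differs negligibly, on those walks, from a $(K^{\Oh(1)},n)$-simple polynomial. We call that polynomial its \emph{approximant}. Passing to the next stage replaces $F(x)$ by $F(w_{j+1}x)$ and $n$ by $n_{j+1}$. This preserves tameness, by Lemma~\ref{lem:closure}.

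Consider a real polynomial of degree $K^{\Oh(1)}$ in $K^{\Oh(1)}$ simple polynomials, with coefficients of size at most $2^{K^{\Oh(1)}}$. Rounding its coefficients to $K^{\Oh(1)}$ bits changes it negligibly and makes it simple, again by Lemma~\ref{lem:closure}. This gives the first two of the following three rules.
\begin{enumerate}[label=(R\arabic*)]
\item Constants of size $2^{\Oh(K)}$ are tame, as is $|x|=\sum_e\mathsf S_e1$. Sums and products of boundedly many tame functions are tame.
\item Let $F$ be tame with values in $[A/2,3A/2]$, where $2^{-\Oh(K)}\le A\le2^{\Oh(K)}$. Then $1/F$, $F^{-1/2}$ and $\log F$ are tame. Indeed, the approximant has values in $[0.4A,1.6A]$. On that interval the three functions are $2^{\Oh(K)}$-Lipschitz, and differ negligibly from their Taylor polynomials of degree $2K^2$ at $A$.
\item To \emph{flatten} a tame $F$, pass to the next stage and apply Lemma~\ref{lem:flat} to its approximant. By the choice of $m_j$, this fails with conditional probability $\Oh(1/K)$. If it succeeds, the new approximant has constant sign or vanishes on the $b$-walks of the new window, so $\relu(F)$ is tame. If moreover $|F(\tp_b)|\ge2^{-\Oh(K)}$ at the new stage, then $F(x)/F(\tp_b)\in[\frac12,\frac32]$ on those walks.
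\end{enumerate}
We abandon the argument if a flattening fails or if some $U_j\tp_bz$ is $2^{-K}$-degenerate. This has probability at most $\Oh(1/K)+\Delta(\theta)$.

\textbf{Induction over layers.} We claim that for each $\ell\le L$, after a fixed number of flattenings, the coordinates of
\[
x\longmapsto\h^\ell(Uxz)\qquad(x\text{ a $b$-walk})
\]
are tame for all $b$ and $z$. For $\ell=0$ they are constant, since $z$ is nonempty. Assume the claim for $\ell$. We treat the pairs $(b,z)$ one after another.

\emph{Attention.} Fix a head, and let $i=|Uxz|$. Since $|U|\ge2n_0\ge2|x|$, the factor $\lambda_i$ is tame by (R2). So the coordinates of
\[
\mathbf q(x)=\lambda_i\W_K^\top\W_Q\h^\ell(Uxz)
\]
are tame, and $\|\mathbf q(x)\|=\Oh(K^{2/3}\log T)\le K$. Let $\h_k$ be the state at position $k$ of $Uxz$ after $\ell$ layers. Let $\psi$ be the constant $1$ or a coordinate function. We show that
\[
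Z_\psi(x)=\sum_{k\in J_i}\exp\langle\mathbf q(x),\h_k\rangle\,\psi(\h_k)
\]
is tame. It has size $2^{\Oh(K)}$. The positions $k$ are of three kinds.
\begin{itemize}[nosep]
\item At position $0$ and within $U$, the state does not depend on $x$.
\item At an edge $e$ of $x$ with label $a$, the state is $\h^\ell(Ux'a)$. Here $x'$ is the preceding part of $x$, which is a walk from $o$ to the source of $e$.
\item Within $z$, the state is $\h^\ell(Uxz')$ for a nonempty prefix $z'$ of $z$.
\end{itemize}
The induction hypothesis provides approximants for states of the last two kinds. Substitute these, and the approximant of $\mathbf q$. Then replace $\exp$ by its Taylor polynomial of degree $K^2$ at $0$. The total change is negligible: there are at most $2^K+1$ terms, all arguments of $\exp$ lie in $[-2K,2K]$, and the Taylor error there is at most $2^{-K^2}$. Marking the substituted values with tildes, we obtain
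\[
\sum_{\beta\in\mathbb N^d,\ |\beta|\le K^2}\frac{\tilde{\mathbf q}(x)^\beta}{\beta!}\ \sum_{k\in J_i}\tilde\h_k^\beta\,\psi(\tilde\h_k).
\]
Since $d$ is fixed, there are $K^{\Oh(1)}$ multi-indices $\beta$. In each inner sum, the positions of the first kind contribute a single constant of size at most $2^K$. Those of the second kind contribute one prefix sum $\mathsf S_e$ of a monomial in approximants for each $e\in E$. Those of the third kind contribute boundedly many such monomials. By Lemma~\ref{lem:closure} and rounding, $Z_\psi$ is tame. The lengths $|U|$ and $n$ enter the simplicity parameter only through the bound $2^K$.

We have $Z_1\ge e^{-K}$. After we flatten $Z_1$, its reciprocal is tame by (R3) and (R2). The output of the head is linear in the ratios $Z_\psi/Z_1$. Doing this for every head shows that $\mathbf a_i$ has tame coordinates.

\emph{Normalizations and MLP.} Flatten $\|\mathbf a_i\|^2$. Its value at $x=\tp_b$ is at least $2^{-2K}$, because $U\tp_bz$ is not degenerate. By (R3) and (R2), $\|\mathbf a_i\|^{-1}$ is tame, and so are the coordinates of $\mathbf g_i$. Next flatten each coordinate of $\W_1\mathbf g_i+\mathbf b_1$, which makes the MLP output tame. Treat the second normalization like the first. This completes the induction.

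The sequence of operations used depends only on the architecture and the obstruction. Each operation raises the simplicity parameter to at most a fixed power. This determines $j^*$ and $C_1$, where we count one more flattening for the output.

\textbf{The output.} The function $x\mapsto f_\theta(Uxz_0)$ is tame on $o$-walks. Flatten it, reaching stage $j^*$. Since $|f_\theta(U_{j^*}z_0)|>2^{-K}$ and $v$ is an $o$-walk of length at most $K$, rule (R3) shows that $f_\theta(U_{j^*}vz_0)$ has the same sign. This proves~\eqref{eq:same}. When the two predictions agree, one of them is wrong. Hence
\[
\risk_{\mathcal D_T}(\theta)\ge\tfrac12-\Oh(1/K)-\Delta(\theta)\qquad\text{whenever }\|\theta\|_\infty\le K^{1/3}.
\]

\textbf{Random parameters.} Take $c=\alpha/4$ and $\theta\sim\mathcal N(\bar\theta,\sigma^2\mathbf I)$. Then $\|\theta\|_\infty>K^{1/3}$ with probability $\exp(-\Omega(K^{2/3}))$. The strings $U_j\tp_bz$ are independent of $\theta$, so Fact~\ref{fact:degenerate} gives $\mathbb E\,\Delta(\theta)=\Oh(2^{-K}/\sigma)$. By Markov's inequality, $\Delta(\theta)>1/K$ with probability $\Oh(K2^{-K}/\sigma)$. For large $T$ these two probabilities sum to at most $\exp(-T^c)$. Outside both events the risk is at least $\frac12-\Oh(1/K)\ge\frac12-T^{-c}$.
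\end{proof}

\subsubsection{Proofs of the Main Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:volume}]
The lower bounds are Lemma~\ref{lem:teacher}. In case (ii), apply Lemmas~\ref{lem:structure}(a) and~\ref{lem:poly}, and let $\mathcal D_T$ be uniform on the two strings obtained. In case (iii), apply Lemma~\ref{lem:structure}(b) and Theorem~\ref{thm:hard} with $\bar\theta=0$ and $\sigma=1$. The upper bounds on $\tilde p(T)$ follow because an exact solution has risk zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learning}]
Let $\pi=e^{-R_{\mathcal S}}\gamma/Z$, so that $p_1(T)\le Z\le1$. Let $\gamma_t$ be the law of $\theta_t$ given $\mathcal S$.

\textbf{Upper bounds.} We use the volume argument of~\citep{buzaglo}, adapted to the Gibbs measure. A misclassified sample has loss $1$. So if $\risk_{\mathcal D}(\theta)>\varepsilon$, then
\[
\mathbb E_{\mathcal S}\,e^{-R_{\mathcal S}(\theta)}\le\big(1-\varepsilon(1-e^{-1})\big)^N\le e^{-\varepsilon N/2}.
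\]
Integrating against $\gamma$ gives $\mathbb E_{\mathcal S}\,\pi\{\risk_{\mathcal D}>\varepsilon\}\le e^{-\varepsilon N/2}/p_1(T)$. This is at most $\delta/2$ for
\[
N=\Big\lceil\frac2\varepsilon\log\frac{2}{\delta\,p_1(T)}\Big\rceil.
\]
Since $d\gamma/d\pi\le e^N$, Lemma~\ref{lem:hs} gives $\mathrm{TV}(\gamma_t,\pi)\le e^N\exp(-te^{-N})$. For $t\ge2Ne^N$ this is at most $e^{-N}\le\delta/2$. By Lemma~\ref{lem:teacher}, $N$ and $t$ can be constant in case (i). In case (ii) we get $N=\Oh(\log T)$ and $t=T^{\Oh(1)}$.

For G\&C, replace $e^{-R_{\mathcal S}}$ by the indicator that $\theta$ fits $\mathcal S$. The same $N$ works. Each guess is accepted with probability at least $\tilde p(T)$, so $\Oh(1/\tilde p(T))$ guesses suffice with probability $1-\delta/2$.

\textbf{Lower bounds.} We compare $\gamma_t$ with the prior, in the spirit of~\citep{harel}. As measures, $\gamma\le Ze^N\pi$. The dynamics is Markov and preserves $\pi$, so $\gamma_t\le Ze^N\pi\le e^N\gamma$ for all $t$ and $\mathcal S$. Success on $\mathcal D_T$ therefore requires
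\[
1-\delta\le e^N\,\gamma\{\risk_{\mathcal D_T}\le\varepsilon\}.
\]
For large $T$, Theorem~\ref{thm:volume} gives $N\ge c\log T-\Oh(1)$ in case (ii), and $N\ge T^c-\Oh(1)$ in case (iii). G\&C succeeds only if one of its guesses has risk at most $\varepsilon$. By a union bound, it needs at least $(1-\delta)/\gamma\{\risk_{\mathcal D_T}\le\varepsilon\}$ guesses, whatever the sample size.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:length}]
The sets of correct parameters decrease with $T$, so $\tilde p(T)$ decreases to $\tilde p(\infty)$. By Theorem~\ref{thm:volume}, this limit is positive in case (i), which gives $G(T,\infty)\to1$. In case (ii) it is zero, which gives $G(T,\infty)=0$.

If $\tilde p(r^k)=0$, then $\bar G_k(r)=0$. Otherwise the product telescopes:
\[
\bar G_k(r)=\big(\tilde p(r^k)/\tilde p(1)\big)^{1/k}.
\]
Substituting the bounds of Theorem~\ref{thm:volume} gives the claims about $\bar G_k(r)$ in cases (ii) and (iii). Finally, in case (ii) take $\log r=\eta^2/\kappa$. For large $k$, the nonnegative numbers $-\log G(T,r)$ have mean at most $\eta^2$ over the $k$ training lengths. By Markov's inequality, at most an $\eta$ fraction of them exceed $\eta$. At the other lengths, $G(T,r)\ge e^{-\eta}\ge1-\eta$.
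\end{proof}

\end{document}
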